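# Between reflection and repulsion: an inverse problem of singular control with stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-fuel control problem with discretionary stopping of Karatzas, Ocone, Wang and Zervos (2000) for even convex costs with Lipschitz derivatives, the running cost being strictly convex. We determine exactly which optimal controls occur when the solution consists, as in Moriarty (2015), of stopping, waiting and action regions separated by two continuous boundaries. As a function of the running maximum of the noise, the fuel spent must grow with slope bounded below by a constant greater than one until it runs out. This is the only restriction, so jumps and a Cantor part may be prescribed freely. We also give smooth convex costs, arbitrarily close in $C^2$ to a particular pair of quadratic costs, whose unique optimal control jumps infinitely often with positive probability, however small the initial fuel level. The examples come from reversing Dynkin's geometric method.

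## 1 Introduction

A Brownian motion $W$ is to be kept near the origin with a limited supply of fuel, until a stopping time chosen by the controller. The value function is
$$Q(x,c)=\inf_{\xi,\tau}\mathsf E\Big[\int_0^\tau e^{-\alpha t}f(Y_t)\,dt+\int_{[0,\tau]}e^{-\alpha t}d\check\xi_t+e^{-\alpha\tau}g(Y_\tau)1_{\{\tau<\infty\}}\Big].\tag{1.1}$$
Here $Y=x+W+\xi$ is the *position*, $\check\xi$ is the total variation of the control $\xi$, and the *fuel level* $C=c-\check\xi$ must stay nonnegative.

For $f=\lambda x^2$ and $g=\delta x^2$, Karatzas, Ocone, Wang and Zervos [6] solved this problem outside a range $\lambda\in(\lambda^*,\alpha\delta)$. Moriarty [9] treated a subrange $(\lambda^\dagger,\alpha\delta)$ for small $c$. He showed that (1.1) then reduces to a stopping problem in which all fuel is spent at once. Moriarty and Rodosthenous [10] named this the *one-shot* problem and used it to complete the quadratic case. They expect the technique to extend to a wider range of problems.

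In the solution of [9] one stops to the left of a boundary $F(c)$, acts to the right of a boundary $G(c)$, and waits in between. Fuel moves the state in the direction $(-1,-1)$, so $G$ reflects where $G'<1$ and repels where $G'>1$. The quadratic solutions in [6, 9, 10] are all assembled from a few reflecting and repelling arcs. Even in the non-convex problem of De Angelis, Ferrari and Moriarty [2], the optimal control jumps at most twice.

We ask how much of this structure survives for other convex costs. We show that, given the three regions of [9], a single slope inequality is the only restriction on the optimal control.

### 1.1 The inverse problem

We call (1.1) a *convex problem* if $\alpha>0$, the costs $f,g$ are even and convex, vanish at $0$ and have Lipschitz derivatives, and $f$ is strictly convex.

Given continuous functions $0<F<G$ on $(0,\bar c]$, put
$$b(c)=G(c)-c,\qquad \ell(z,c)=\sup\{s\in(0,c]:b(s)>z\},\qquad \sup\emptyset=0.$$
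The *threshold policy* from $(x,c)$, $x\ge0$, spends just enough fuel to keep $Y\le G(C)$ while fuel remains:
$$Z_t=x-c+W_t,\qquad N_t=\max_{r\le t}Z_r,\qquad C_t=\ell(N_t,c),\qquad Y_t=Z_t+C_t.\tag{1.2}$$
It stops as soon as $C_t>0$ and $Y_t\le F(C_t)$. If the fuel runs out first, it stops on entering $\{Q(\cdot,0)=g\}$, which is optimal without fuel [11].

**Definition 1.1.** A convex problem is of *threshold type* on $(0,\bar c]$ if, for some such $F,G$ and all $c\in(0,\bar c]$, the threshold policy is optimal from every $x\ge0$ and $\{x\ge0:Q(x,c)=g(x)\}=[0,F(c)]$.

Started from $(G(\bar c),\bar c)$, the threshold policy has spent $\Phi(\max_{r\le t}W_r)$ units of fuel by time $t$, where
$$\Phi(v)=\bar c-\ell(b(\bar c)+v,\bar c).$$
We call $\Phi$ the *schedule* of the problem. Reflection at a fixed level, familiar from the monotone follower problem [7], corresponds to $\Phi(v)=v\wedge\bar c$. The solution of [9] has $\Phi\equiv\bar c$.

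A nondecreasing right-continuous function $\Phi:[0,\infty)\to[0,\bar c]$ will be called *$\varepsilon$-steep* if
$$\Phi(v+t)\ge\min\{\bar c,\ \Phi(v)+(1+\varepsilon)t\}\qquad\text{for all }v,t\ge0.$$

### 1.2 Main results

**Theorem 1.2.** *Let $\bar c>0$ and let $\Phi:[0,\infty)\to[0,\bar c]$ be nondecreasing and right-continuous. The following are equivalent.*

*(i) $\Phi$ is the schedule of a convex problem of threshold type on $(0,\bar c]$.*

*(ii) $\Phi$ is $\varepsilon$-steep for some $\varepsilon>0$.*

*(iii) $\Phi$ is the schedule of such a problem in which $f=\lambda x^2$, $g$ is strongly convex and, for $c\le\bar c$, the value function is $C^1$ and the optimal policy is unique.*

*In (iii), $\alpha$ and $\lambda$ may be chosen to depend only on $\bar c$ and $\varepsilon$.*

Thus $\min\{\bar c,2v+S(v)\}$ is an optimal schedule for every nondecreasing right-continuous $S\ge0$. For instance, $S$ may be the Cantor function, or may jump at every rational. The possible sets of fuel levels can also be described.

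**Corollary 1.3.** *Let $K$ be relatively closed in $(0,\bar c)$. It is the closure in $(0,\bar c)$ of the set of levels $\bar c-\Phi(v)$ in that interval, for some convex problem of threshold type, if and only if every open interval meeting $K$ meets it in positive Lebesgue measure.*

The Smith–Volterra–Cantor set therefore occurs, and the middle-thirds Cantor set does not. The next result shows that neither smoothness nor closeness to quadratic costs guarantees a finite structure.

**Theorem 1.4.** *For each $\alpha>0$ there are $\lambda,\delta>0$ with the following property. For every $\eta>0$ there are $\bar c>0$ and a strongly convex $g\in C^\infty$, with $\|g-\delta x^2\|_{C^2}<\eta$, such that $(\alpha,\lambda x^2,g)$ is a convex problem of threshold type on $(0,\bar c]$ and:*

1. *$Q$ is $C^1$ for $c\le\bar c$, the boundaries are $C^\infty$, $F$ is decreasing and $G$ is increasing;*
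2. *$G'-1$ changes sign infinitely often in every interval $(0,c)$;*
3. *whenever $0<c\le\bar c$ and $F(c)<x<G(c)$, the unique optimal control has, with positive probability, infinitely many jumps before stopping.*

No procedure joining finitely many reflecting and repelling arcs can solve these problems, even for small fuel. This is a stochastic counterpart of Fuller's chattering phenomenon [4].

The parameters in Theorem 1.4 lie in the range solved in [6]. In the range of [9] we prove a related result with a $C^1$-small perturbation (Theorem 7.2). It leaves the one-shot boundaries unchanged and produces any sufficiently steep schedule just above them.

Threshold type is an assumption in Theorem 1.2. It fails for quadratic costs with $\lambda\in(\lambda^*,\lambda^\dagger)$, where the waiting region is disconnected [10], and we make no claim about such problems.

Our method reverses that of [9]. There, following Dynkin [3] and Dayanik and Karatzas [1], the obstacle is given and one finds a tangent line for each fuel level. We construct the lines first and take their envelope as the obstacle. Obstacles were built as envelopes by Jourdain and Martini [5] for American options. Kruse and Strack [8] solved a different inverse problem, for time-dependent stopping boundaries.

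Section 2 fixes notation. Sections 3 and 4 carry out the construction, and Section 5 verifies it. Section 6 proves that steepness is necessary, and Section 7 returns to the range of [9].

## 2 Background

The filtration satisfies the usual conditions and $W$ is a Brownian motion for it. Controls are adapted and right-continuous, with $\xi_{0-}=0$. Two policies are identified if almost surely they have the same $\tau$ and the same control on $[0,\tau]$.

**Remark 2.1.** By Brownian scaling, the problem with data $(\alpha/L^2,\ L^{-1}f(\cdot/L),\ Lg(\cdot/L))$ has value function $LQ(x/L,c/L)$ and schedule $L\Phi(\cdot/L)$. This preserves quadratic costs, threshold type and $\varepsilon$-steepness. *We therefore take $\alpha=\frac12$ in all proofs.*

Write
$$\mathcal Lu=\tfrac12(u''-u),\qquad h=f'-\tfrac12,\qquad m=\mathcal Lg+f,$$
where $\mathcal L$ always acts in the variable $x$. If $u'$ is locally Lipschitz and $u(a)=u'(a)=0$, then
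$$u(x)=2\int_a^x\sinh(x-y)\,\mathcal Lu(y)\,dy.\tag{2.1}$$
In particular the solution of $\mathcal LP=h$ with a double zero at $a$ is
$$P(x;a)=2\int_x^a\sinh(y-x)\,h(y)\,dy.\tag{2.2}$$
We also use the minimum principle: if $\mathcal Lu\le0$ on an interval and $u$ is positive (or nonnegative) at both ends, then it is so throughout.

It is convenient to describe a schedule by its inverse $\Psi(y)=\inf\{v\ge0:\Phi(v)\ge y\}$, $y\in[0,\bar c]$. We have $\Phi(v)\ge y$ if and only if $\Psi(y)\le v$, so $\Psi$ determines $\Phi$.

**Lemma 2.2.** *$\Phi$ is $\varepsilon$-steep if and only if $\Psi$ is Lipschitz with constant $1/(1+\varepsilon)$. For a threshold policy,*
$$\Psi(y)=\sup_{(\bar c-y,\bar c]}b-b(\bar c),\qquad 0<y\le\bar c.\tag{2.3}$$

*Proof.* If $\Phi$ is $\varepsilon$-steep and $y<y'$, take $v=\Psi(y)$ and $t=(y'-y)/(1+\varepsilon)$ to get $\Psi(y')\le\Psi(y)+t$. For the converse take $y=\Phi(v)$ and $y'=\min\{\bar c,y+(1+\varepsilon)t\}$. Finally, for a threshold policy $\Phi(v)\ge y$ means that $b\le b(\bar c)+v$ on $(\bar c-y,\bar c]$. □

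**Remark 2.3.** Let $F(c)<x\le G(c)$ and $0<r<c$. With positive probability the threshold policy brings the fuel level to $r$ or below before stopping. Indeed, once $Y$ has reached $G(c)$ we have $Y=G(C)-(N-Z)$ while $C>0$. It then suffices that $N-Z$ stay below $\min_{[r,c]}(G-F)$ until $N$ reaches $\max_{[r,c]}b$. The same holds for $r=0$ if $F<G$ are continuous on $[0,c]$.

## 3 Starting points without fuel

In Sections 3–5 the problems we construct have $f=\lambda x^2$, so $h(x)=2\lambda x-\frac12$. For $\delta>2\lambda$ put
$$m_0(x)=\mathcal L(\delta x^2)+f(x)=\delta-(\tfrac\delta2-\lambda)x^2.$$
The construction starts from the value function at a single fuel level.

**Definition 3.1.** A *seed* consists of $\delta>2\lambda>0$, points $0<F_0<G_0$, and a function $V$ on $[0,\infty)$ whose derivative is locally Lipschitz and of linear growth, such that:

- (S1) $V=\delta x^2$ on $[0,F_0]$ and $V<\delta x^2$ on $(F_0,\infty)$, while $\mathcal LV+f$ vanishes on $(F_0,G_0)$ and is nonnegative on $(G_0,\infty)$;
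- (S2) $m_0(F_0)>0$, $h(G_0)>0$ and $P(F_0;G_0)=1-2\delta F_0>0$;
- (S3) $V'(G_0)>1$, and $V'\ge1$ on $[G_0,\infty)$.

The equation in (S2) is the smooth fit condition $q(G_0;F_0)=0$ of [6, 9]. To a seed we attach the positive constants
$$\rho_0=\frac{V'(G_0)-1}{\sinh(G_0-F_0)},\qquad \kappa_0=2h(G_0)\sinh(G_0-F_0),$$
and the decreasing function
$$\omega(\theta)=\frac{\rho_0^2}{\kappa_0\theta-\rho_0}-2m_0(F_0),\qquad\theta>\rho_0/\kappa_0.\tag{3.1}$$
As we shall see, $\omega(\theta)$ is the change in $g''$ needed to give the boundary $G$ the slope $\theta$.

**Lemma 3.2.** *Among seeds satisfying $\mathcal LV+f=0$ on all of $(F_0,\infty)$, there are some with $\rho_0/\kappa_0$ arbitrarily small, and there is one with $\rho_0/\kappa_0<1$ and $\omega(1)=0$.*

*Proof.* For $D\ge\ln3$ put
$$u=\frac{\sinh D-\frac12}{\cosh D},\qquad\lambda=\frac1{4(2+D-u)},\qquad\delta=\frac{5\lambda}2,\qquad F_0=2,\qquad G_0=2+D.$$
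We have $u=\frac12$ at $D=\ln 3$, and $0<du/dD<1$. Hence $D-u>\frac12$ and $10\lambda<1$.

Let $V=\delta x^2$ on $[0,2]$ and $V=2\lambda(x^2+2-e^{2-x})$ on $[2,\infty)$. Then $V$ is $C^1$. On $(2,\infty)$ it satisfies $\mathcal LV+f=0$ and $0<V''<2\delta$, which gives (S1).

Next, $m_0(2)=3\lambda/2$ and $h(G_0)=2\lambda u$, and (2.2) gives
$$P(2;G_0)=1-8\lambda+4\lambda(u\cosh D-\sinh D)=1-10\lambda.$$
This proves (S2). Since $V$ is convex, (S3) follows from
$$V'(G_0)-1=4\lambda u+2\lambda e^{-D}=4\lambda(1+u)e^{-D}\sinh D.$$
Therefore
$$\frac{\rho_0}{\kappa_0}\Big(1+\frac{\rho_0}{2m_0(F_0)}\Big)=\frac{(1+u)e^{-D}}{u\sinh D}\Big(1+\frac43(1+u)e^{-D}\Big).$$
This quantity exceeds $\rho_0/\kappa_0$, equals $5/4$ at $D=\ln3$, and tends to $0$ as $D\to\infty$. For some $D$ it equals $1$, and then $\rho_0/\kappa_0<1$ and $\omega(1)=0$. □

## 4 Adding fuel

Fix a seed and constants $\theta_2\ge\theta_1>\rho_0/\kappa_0$. A Lipschitz function $G$ on $[0,\bar c]$ is *admissible* if

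- $G(0)=G_0$, $\theta_1\le G'\le\theta_2$ a.e., and $b\le G_0$;
- the function
$$\mu(c)=2\,b'(c)^+\int_{\ell(b(c),c)}^c h(b(c)+s)\,ds\tag{4.1}$$
has a version which vanishes at $0$ and has Lipschitz constant at most $\bar c$.

We always use that version. It is nonnegative, because $b(c)+s\ge G(s)\ge G_0$ in the integral. If $b$ is nonincreasing then $\mu=0$.

In this section the constants implied by $O(\cdot)$, and the meaning of "sufficiently small", depend only on the seed, $\theta_1$ and $\theta_2$.

**Proposition 4.1.** *Let $\bar c$ be sufficiently small and let $G$ be admissible. There are a strictly decreasing Lipschitz function $F$ on $[0,\bar c]$ with $F(0)=F_0$ and $0<F<G$, an even function $g$, and a function $U\in C^1(\mathbb R\times[0,\bar c])$, even in $x$, with the following properties.*

1. *$g$ is strongly convex, $g(0)=0$ and $g'$ is Lipschitz. Moreover $\|g-\delta x^2\|_{C^1}=O(\bar c)$ and $|g''-2\delta|\le\max_i|\omega(\theta_i)|+O(\bar c)$.*
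2. *We may arrange that $g=\delta x^2$ on $[F_0,\infty)$. If $G$ and $\mu$ are $C^\infty$, then so is $F$, and we may arrange instead that $g$ is $C^\infty$.*
3. *$U=g$ for $0\le x\le F(c)$, and $U<g$ for $x>F(c)$. Also $U(\cdot,0)=V$ on $[F_0,\infty)$.*
4. *$U_x$ is locally Lipschitz in $x$. The function $\mathcal LU+f$ is nonnegative, vanishes for $F(c)<x<G(c)$, and is locally bounded away from zero on $\{|x|<F(c)\}$ and on $\{x>G(c),\,c>0\}$.*
5. *$U_x$ is positive and of linear growth for $x>0$. We have $U_x+U_c<1$ for $0\le x<G(c)$, and $U_x+U_c=1$ for $x\ge G(c)$.*

The proof occupies the rest of this section. Throughout, $z=x-c$.

### 4.1 The tangents

Let $\tilde V$ be the solution on $\mathbb R$ of $\mathcal L\tilde V+f=0$ which agrees with $V$ on $[F_0,G_0]$. For $x\in\mathbb R$ define
$$p(x,c)=P(x;G(c))+\mu(c)\sinh(G(c)-x),$$
$$T(x,c)=\tilde V(z)+c-\int_0^cp(z+s,s)\,ds.$$
The function $T$ and all its $x$-derivatives are $C^1$ in $(x,c)$. Since $\mathcal Lp=h$,
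$$\mathcal LT+f=0,\qquad T_x+T_c=1-p.\tag{4.2}$$
The first equation says that each $T(\cdot,c)$ is a straight line in the transformed scale of [9]. On bounded sets $T(\cdot,c)=\tilde V+O(\bar c)$ and $p(\cdot,c)=P(\cdot;G_0)+O(\bar c)$, and likewise for their $x$-derivatives.

The function $-T_c=p+T_x-1$ is annihilated by $\mathcal L$. It is therefore a combination of $e^{x}$ and $e^{-x}$, with coefficients that are uniformly Lipschitz in $c$. By (S2) it equals $\rho_0\sinh(x-F_0)$ at $c=0$. For small $\bar c$ we may thus define Lipschitz functions $\rho=\rho_0+O(\bar c)$ and $F=F_0+O(\bar c)$ by
$$-T_c(x,c)=\rho(c)\sinh(x-F(c)).\tag{4.3}$$
They are smooth if $G$ and $\mu$ are.

Differentiate the identity $p+T_x-1=\rho\sinh(x-F)$ in $c$ and set $x=F(c)$. At this point $T_{xc}=-\rho$ and $p_c=\kappa_0G'+O(\bar c)$, so
$$-F'(c)=\frac{\kappa_0}{\rho_0}G'(c)-1+O(\bar c)\qquad\text{a.e.}\tag{4.4}$$
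Since $\theta_1>\rho_0/\kappa_0$, the function $F$ is a decreasing bi-Lipschitz map onto $I=[F(\bar c),F_0]$.

### 4.2 Their envelope

Define $\gamma$ on $I$ by $\gamma(F(c))=T(F(c),c)$. By (4.3) we have $\gamma'(F(c))=T_x(F(c),c)$, so $\gamma'$ is Lipschitz. Using (4.4) and $\tilde V''(F_0)=2\delta-2m_0(F_0)$,
$$\gamma''(F(c))=T_{xx}(F(c),c)-\frac{\rho(c)}{F'(c)}=2\delta+\omega(G'(c))+O(\bar c)\qquad\text{a.e.}$$

Put $w=\gamma''-2\delta$ on $I$ and extend it by zero. For the smooth alternative in part 2, extend $w$ smoothly instead, and multiply by a cut-off with values in $[0,1]$ which equals $1$ on $I$ and is supported close to $I$. In either case $w$ is supported within $O(\bar c)$ of $F_0$. Its values lie within $O(\bar c)$ of the convex hull of $0$, $\omega(\theta_1)$ and $\omega(\theta_2)$.

Fix $x_1\in(F_0,G_0)$ with $m_0(x_1)>0$. Fix also a smooth function $\chi$ supported in $(0,x_1)$ and equal to $1$ near $F_0$. Define the even function $g$ by
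$$g(x)=\delta x^2+\chi(x)\int_{F_0}^x(x-y)\,w(y)\,dy,\qquad x\ge0.$$
Then $g=\gamma$ on $I$, because $\gamma$ is tangent to $\delta x^2$ at $F_0$. Moreover
$$\|g-\delta x^2\|_{C^1}=O(\bar c),\qquad g''=2\delta+w+O(\bar c),\qquad m=m_0+\tfrac12w+O(\bar c).$$
By (3.1), $w+2m_0(F_0)$ is bounded below by a positive constant. Since $m_0(F_0)<\delta$, it follows that $g$ is strongly convex. This proves parts 1 and 2.

It also follows that $m$ is bounded below by a positive constant on $[0,x_1]$. Applying (2.1) to $g-V$ on $[F_0,x_1]$, and (S1) beyond $x_1$, gives
$$g>V\quad\text{on }(F_0,\infty).\tag{4.5}$$

### 4.3 The candidate value function

Let $\bar V$ equal $\tilde V$ on $(-\infty,F_0]$ and $V$ on $[F_0,\infty)$. Then $R_0=\mathcal L\bar V+f$ is nonnegative and vanishes on $(-\infty,G_0)$. Put
$$\bar T(x,c)=\bar V(z)+c-\int_0^cp(z+s,s)1_{\{z<b(s)\}}\,ds.\tag{4.6}$$
The coefficient $\mu$ was chosen so that, in the sense of distributions in $x$,
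$$\mathcal L\bar T(x,c)+f(x)=R_0(z)+\int_{\ell(z,c)}^ch(z+s)\,ds.\tag{4.7}$$
This identity is derived in Appendix A.

By (4.7), $\bar T_{xx}$ is locally bounded, uniformly in $c$. Since $\bar T$ is continuous, $\bar T_x$ is then jointly continuous. The derivative of $\bar T$ in the direction $(1,1)$ is $1-p\,1_{\{x<G(c)\}}$, which is continuous because $p(G(c),c)=0$. So $\bar T$ is $C^1$.

The right-hand side of (4.7) vanishes for $z<b(c)$, and $\bar T=T$ for $z<\min b$. Hence $\bar T=T$ for all $x\le G(c)$. Define
$$U(x,c)=\begin{cases}g(x),&|x|\le F(c),\\ \bar T(|x|,c),&|x|\ge F(c).\end{cases}$$
At $x=F(c)$ we have $T=g$, $T_x=g'$ and $T_c=0$, so $U$ is $C^1$.

*Part 4.* This follows from the lower bound on $m$ and from (4.7), whose integrand is at least $h(G_0)>0$.

*Part 5.* By the minimum principle and (S3), $\bar V'$ is bounded below by a positive constant on a half-line containing $F_0$ in its interior. By (4.6), $\bar T_x=\bar V'(z)+O(\bar c)$ uniformly for $x\ge0$. Together with the strong convexity of $g$, this gives the assertions on $U_x$.

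Next, $p(F(c),c)=1-2\delta F_0+O(\bar c)>0$. By (2.2), $p>0$ on $[\frac1{4\lambda},G(c))$. To the left of $\frac1{4\lambda}$ we have $\mathcal Lp\le0$, so the minimum principle gives
$$p(\cdot,c)>0\quad\text{on }[F(c),G(c)).$$
This proves the assertions on $U_x+U_c$ for $x\ge F(c)$. On $[0,F(c)]$ we have $U_x+U_c=g'\le g'(F(c))=1-p(F(c),c)<1$.

*Part 3.* It remains to show that $U<g$ for $x>F(c)$. There are three cases.

- If $F(c)<x\le F_0$, then $x=F(s)$ for some $s<c$, and (4.3) gives $T(x,c)<T(x,s)=g(x)$.
- If $F_0<x\le G(c)$, then (4.3), (2.1) and (4.5) give $T(x,c)\le\tilde V(x)\le V(x)<g(x)$.
- If $x\ge G(c)$, then $z\ge G_0-\bar c>F_0$, so the integrand in (4.6) is nonnegative. By (S3), $V'\ge1$ on $[G_0-\bar c,\infty)$ for small $\bar c$. Hence $U(x,c)\le V(z)+c\le V(x)<g(x)$.

This completes the proof of Proposition 4.1. □

## 5 Verification

The following lemma is a variant of the verification theorem of [6] which also records the case of equality. A jump is regarded as spending fuel at every point of the segment it traverses.

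**Lemma 5.1.** *Consider a convex problem and a function $U\in C^1(\mathbb R\times[0,\bar c])$. Suppose that $U_x$ is locally Lipschitz in $x$ and of linear growth, and that*
$$U\le g,\qquad|U_x|+U_c\le1,\qquad\mathcal LU+f\ge0\ \text{ for each $c$ and a.e. }x.$$
*Then every policy from $(x,c)$ costs at least $U(x,c)$. If a policy costs exactly $U(x,c)$, then almost surely:*

*(a) before $\tau$, the state avoids every relatively open set on which $\mathcal LU+f$ is locally bounded away from zero;*

*(b) no fuel is spent downwards where $U_x+U_c<1$, or upwards where $-U_x+U_c<1$;*

*(c) $U(Y_\tau,C_\tau)=g(Y_\tau)$ on $\{\tau<\infty\}$.*

*Proof.* Mollify $U$ and $f$ in $x$ to obtain $U^n$ and $f^n$. Itô's formula applies to $e^{-\alpha t}U^n(Y_t,C_t)$, and the bound $|Y_t|\le|x|+c+|W_t|$ justifies taking expectations at $\tau$. Up to an error tending to zero, the cost of the policy minus $U(x,c)$ is then the sum of the expected discounted values of:

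- the integral of $\mathcal LU^n+f^n$ over $[0,\tau]$;
- the integrals of $1-U^n_x-U^n_c$ and $1+U^n_x-U^n_c$ against the fuel spent downwards and upwards, respectively;
- the terminal value of $g-U$.

All these terms are nonnegative. Fatou's lemma gives the inequality, as well as (b) and (c). It also shows that no time is spent in the sets in (a), and right-continuity of the state then gives (a). □

For the function $U$ of Proposition 4.1, let $\sigma$ be the time at which the threshold policy stops or exhausts its fuel. It is finite because $Z$ leaves every bounded interval. After a possible initial jump, either $\sigma=0$ or the state remains in $\{F(c)\le x\le G(c)\}$ throughout $[0,\sigma]$. There $U=T$. Fuel is spent only in $\{x\ge G(c)\}$, where $U_x+U_c=1$. Itô's formula for $T$ and (4.2) therefore give
$$U(x,c)=\mathsf E\Big[\int_0^\sigma e^{-\alpha t}f(Y_t)\,dt+\int_{[0,\sigma]}e^{-\alpha t}d\check\xi_t+e^{-\alpha\sigma}U(Y_\sigma,C_\sigma)\Big].\tag{5.1}$$

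**Proposition 5.2.** *For a seed from Lemma 3.2, the problem $(\frac12,\lambda x^2,g)$ given by Proposition 4.1 is of threshold type with boundaries $F$ and $G$. For $c\le\bar c$ we have $Q=U$, and the optimal policy is unique.*

*Proof.* Lemma 5.1 gives $Q\ge U$. Without fuel, stopping on entry to $[-F_0,F_0]$ costs $U(\cdot,0)$, because $\mathcal LV+f=0$ on $(F_0,\infty)$. By (5.1) the threshold policy therefore costs $U$. Together with part 3 of Proposition 4.1, this proves everything except uniqueness.

Consider any optimal policy from $x\ge0$. By (b), at nonnegative positions it spends fuel only downwards and only in $\{x\ge G(c)\}$. By (c) it cannot stop before $Y\le F(C)$. It cannot continue beyond that time, since $Y$ would at once enter $\{|x|<F(C)\}$, contrary to (a). In particular $Y-C=Z$ on $[0,\tau]$, and there is no jump at $\tau$.

Let $0<t<\tau$. By (b), $b\le N_t$ on $(C_t,c)$, so $C_t\ge\ell(N_t,c)$. Applying (a) at a time when the maximum $N_t$ is attained gives $C_t\le\ell(y,c)$ for every $y<N_t$. The function $\ell(\cdot,c)$ is right-continuous with countably many jumps, and the law of $N_t$ has no atoms. So almost surely $C_t=\ell(N_t,c)$ for all rational $t\in(0,\tau)$, and by right-continuity for all $t<\tau$. □

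*Proof of Theorem 1.2, (ii) ⇒ (iii).* Take $\theta_1=\varepsilon/(1+\varepsilon)$, $\theta_2=1$, and a seed from Lemma 3.2 with $\rho_0/\kappa_0<\theta_1$. By Remark 2.1 it suffices to realise a rescaled copy of $\Phi$, so we may assume that $\bar c$ is sufficiently small. The scale factor depends only on the original $\bar c$ and on $\varepsilon$. Put
$$b(c)=G_0-\Psi(\bar c)+\Psi(\bar c-c).$$
This function is nonincreasing, so $\mu=0$. By Lemma 2.2, $G(c)=b(c)+c$ satisfies $\theta_1\le G'\le1$ and is admissible. Proposition 5.2 applies, and by (2.3) the schedule is $\Phi$. □

*Proof of Theorem 1.4.* Take the seed of Lemma 3.2 with $\omega(1)=0$. Choose $\theta_1<1<\theta_2$ so close to $1$, and then $\bar c$ so small, that part 1 of Proposition 4.1 gives $\|g-\delta x^2\|_{C^2}<\eta$.

For $n\ge1$ let $J_n=[4^{-n}\bar c,\,2\cdot4^{-n}\bar c]$, with midpoint $j_n$. Choose $b_0\in C^\infty[0,\bar c]$ with $b_0(0)=G_0$ and $\theta_1-1\le b_0'\le0$, such that $b_0'$ vanishes exactly on $\{0\}\cup\bigcup_nJ_n$.

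Choose nonzero smooth functions $\chi_n\ge0$ supported in the interior of $J_n$. We take $\chi_n$ symmetric about $j_n$, constant near $j_n$, and nonincreasing to the right of $j_n$. For $a_n>0$ put
$$b=b_0-\sum_na_n\chi_n.$$
If $b'(c)>0$, then $c$ lies in the right half of some $J_n$, and $\ell(b(c),c)=2j_n-c$. Since $h$ is affine,
$$\mu(c)=-4a_n\chi_n'(c)\,(c-j_n)\,h(b(c)+j_n)$$
on the right half of $J_n$, and $\mu=0$ outside these halves. If the $a_n$ are small and decrease fast enough, then $b$ and $\mu$ are $C^\infty$ on $[0,\bar c]$ and $G(c)=b(c)+c$ is admissible. Propositions 4.1 and 5.2 give statements 1 and 2, and uniqueness.

Let $z_n<G_0$ be the value of $b_0$ on $J_n$, and suppose $J_n\subset(0,c)$. Then $x-c<b(c)<z_n$. When $N$ reaches $z_n$, the fuel level in (1.2) jumps from $\max J_n$ to $\min J_n$. By Remark 2.3, with positive probability the fuel is exhausted before stopping, and then all these jumps occur. □

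## 6 A lower bound for the slope

We now prove (i) ⇒ (ii) in Theorem 1.2. Fix any convex problem of threshold type on $(0,\bar c]$. We assume no differentiability of the boundaries, or of $Q$ in $c$.

### 6.1 Smooth fit

**Lemma 6.1.**

1. *$Q$ is nonincreasing in $c$, and $F$ is nonincreasing. For $0\le s<c$ and $\Delta=c-s$ we have $Q(x\pm\Delta,c)\le Q(x,s)+\Delta$. Equality holds with the plus sign if $s>0$ and $b\le x-s$ on $(s,c]$.*
2. *For $c\in[0,\bar c]$, $Q_x(\cdot,c)$ is locally Lipschitz and of linear growth, and $R:=\mathcal LQ+f\ge0$ for a.e. $x$.*
3. *For $c>0$, $R=0$ on $(F(c),G(c))$ and $Q_x\ge1$ on $[G(c),\infty)$.*

*Proof.* 1. Fuel may be left unused or spent immediately. This gives the inequalities, and hence the monotonicity of $F$. Under the last condition, the two threshold policies coincide after their initial jumps.

2. For a fixed policy, the second derivative of the cost in $x$ is at most $k=\|f''\|_\infty/\alpha+\|g''\|_\infty$. Hence $Q-kx^2/2$ is concave. Since $0\le Q\le g$, this also gives $Q_x^2\le2kg$.

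One may wait until leaving a bounded interval and then follow an optimal policy. So on that interval $Q(\cdot,c)$ lies below the solution of $\mathcal Lu+f=0$ with the same boundary values. This is convexity in the transformed scale [1], and it means that $R\ge0$ as a distribution. Thus $Q-2f\le Q_{xx}\le k$.

3. The first claim holds because waiting is optimal in $(F(c),G(c))$. For $x>G(c)$ and small $\Delta$, part 1 gives $Q(x,c)=Q(x-\Delta,c-\Delta)+\Delta\ge Q(x-\Delta,c)+\Delta$. □

In this section $T(\cdot,c)$ denotes the solution on $\mathbb R$ of $\mathcal LT+f=0$ which equals $Q(\cdot,c)$ on $[F(c),G(c)]$. It is tangent to $g$ at $F(c)$, so (2.1) shows that it depends continuously on $c$, together with its $x$-derivative. For $s<c$ it also gives
$$T(x,s)-T(x,c)=2\int_{F(c)}^{F(s)}\sinh(x-y)\,m(y)\,dy.\tag{6.1}$$
Here $m=R(\cdot,s)\ge0$ a.e. on the range of integration. Define the continuous functions
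$$\rho(c)=\frac{T_x(G(c),c)-1}{\sinh(G(c)-F(c))},\qquad\kappa(c)=2h(G(c))\sinh(G(c)-F(c)).$$

The relevant fuel levels are
$$\mathcal R=\{s\in(0,\bar c):b(s)>b(c)\text{ for all }c\in(s,\bar c]\}.$$
Let $\overline{\mathcal R}$ be the closure of $\mathcal R$ in $(0,\bar c]$. Every $s\in\mathcal R$ is a limit from the right of points of $\mathcal R$: for large $n$, take the largest $c$ with $b(c)\ge b(s)-1/n$.

**Lemma 6.2.** *If $s\in\overline{\mathcal R}$, then $P(\cdot;G(s))\ge0$ on $[F(s),G(s)]$, $h(G(s))>0$, and*
$$P(x;G(s))+T_x(x,s)-1=\rho(s)\sinh(x-F(s)),\qquad x\in\mathbb R.\tag{6.2}$$
*If $s\in\mathcal R$, then as $c\downarrow s$ in $\mathcal R$,*
$$2\int_{F(c)}^{F(s)}m(y)\,dy=\rho(s)(c-s)+o(c-s).\tag{6.3}$$

*Proof.* Fix $s\in\mathcal R$ and let $c\downarrow s$ in $\mathcal R$. Both $\Delta=c-s$ and $\beta=b(s)-b(c)$ are positive and tend to zero. By Lemma 6.1 the function
$$d(x)=Q(x,s)+\Delta-Q(x+\Delta,c)$$
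is nonnegative and vanishes for $x\ge G(s)$. It satisfies
$$\mathcal Ld(y)=\int_0^\Delta h(y+r)\,dr+R(y,s)-R(y+\Delta,c).$$
The last term vanishes for $F(c)-\Delta<y<G(s)-\beta$. For $x$ in the closure of that interval, (2.1) gives
$$d(x)=H(x)+2\int_x^{G(s)}\!\sinh(y-x)R(y,s)\,dy-2\int_{G(s)-\beta}^{G(s)}\!\sinh(y-x)R(y+\Delta,c)\,dy,$$
where
$$H(x)=2\int_x^{G(s)}\sinh(y-x)\int_0^\Delta h(y+r)\,dr\,dy=\Delta P(x;G(s))+O(\Delta^2).$$

The second term in the formula for $d$ is nonnegative, and vanishes when $x\ge F(s)$. To bound the third, take $x=G(s)-2\beta$. There $H=O(\Delta\beta^2)$, so $d\ge0$ forces
$$\int_{G(s)-\beta}^{G(s)}R(y+\Delta,c)\,dy=O(\Delta\beta).$$
Hence, uniformly on the interval,
$$d(x)\ge\Delta P(x;G(s))+o(\Delta),\qquad\text{with equality for }x\ge F(s).\tag{6.4}$$
In particular $P(\cdot;G(s))\ge0$ on $[F(s),G(s)]$.

Since $Q\le g$, with equality on the stopping boundary,
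$$d(F(s))\ge g(F(s))+\Delta-g(F(s)+\Delta),$$
$$d(F(c)-\Delta)\le g(F(c)-\Delta)+\Delta-g(F(c)).$$
Dividing by $\Delta$ and using (6.4), we obtain $P(F(s);G(s))=1-g'(F(s))$. The two sides of (6.2) therefore agree at $F(s)$ and at $G(s)$. Both are annihilated by $\mathcal L$, so they agree everywhere.

These conclusions extend to $\overline{\mathcal R}$ by continuity. If $h(G(s))\le0$, strict convexity of $f$ would make $P(\cdot;G(s))$ negative to the left of $G(s)$. So $h(G(s))>0$.

Finally, for $s\in\mathcal R$ and fixed $x\in(F(s),G(s))$, (6.4) and (6.2) give
$$T(x,s)-T(x,c)=d(x)+T(x+\Delta,c)-T(x,c)-\Delta=\Delta\rho(s)\sinh(x-F(s))+o(\Delta).$$
Comparison with (6.1) yields (6.3). □

### 6.2 The marginal value of fuel

**Lemma 6.3.** *We have $\rho>0$ on $\overline{\mathcal R}$.*

*Proof.* By (6.3) and continuity, $\rho\ge0$ on $\overline{\mathcal R}$. Suppose that $\rho(s)=0$ at some point of this set. Put $a=G(s)$ and
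$$\hat Q(x)=Q(|x|\wedge a,s)+(|x|-a)^+.$$
By (6.2), $\hat Q'=1-P(\cdot;a)$ on $[F(s),a]$. So $\hat Q$ is $C^1$ and $\hat Q''(a-)=0$.

Lemma 6.2, convexity of $g$ and the minimum principle give $0\le\hat Q'\le1$ on $[0,\infty)$. Since $h(a)>0$, we have $\hat Q'<1$ on some interval $(a-\eta,a)$. By Lemma 6.1, $\hat Q\le Q(\cdot,s)\le g$. Finally, $\mathcal L\hat Q+f$ is nonnegative on $[0,a]$ and equals $\int_a^xh>0$ for $x>a$.

Thus Lemma 5.1 applies to $\hat Q$, and the threshold policy from $(a,s)$ attains equality. Almost surely, then:

- $Y\le a$ before $\tau$;
- no fuel is spent at positions in $(a-\eta,a)$;
- the policy does not stop in $(F(s),a]$.

The fuel at level $r<s$ is spent with positive probability (Remark 2.3), at the position $\hat G(r)=r+\max_{[r,s]}b$. The function $\hat G$ is continuous and $\hat G(s)=a$, so the second property gives $\hat G\ge a$. If $\hat G(r)>a$, then $Y>a$ just before that fuel is spent, contrary to the first property. So $\hat G\equiv a$, and while fuel remains $Y$ is a Brownian motion reflected at $a$.

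With positive probability this process stays in $(F(s),a]$ until the fuel runs out, which happens at position $a$. By the third property the policy has not stopped by then and must continue. But then $Y$ exceeds $a$ at once, a contradiction. □

**Proposition 6.4.** *There is $\theta>0$ such that $\theta\le\rho/\kappa<1$ on $\mathcal R$ and the function $\bar G(s)=s+\max_{[s,\bar c]}b$ satisfies*
$$\bar G(c)-\bar G(s)\ge\theta(c-s),\qquad0<s<c\le\bar c.$$

*Proof.* For $s<c$ in $\mathcal R$, subtract the two instances of (6.2) and use (6.1):
$$\begin{aligned}2\int_{G(s)}^{G(c)}\sinh(y-x)h(y)\,dy={}&2\int_{F(c)}^{F(s)}\cosh(x-y)m(y)\,dy\\&+\rho(c)\sinh(x-F(c))-\rho(s)\sinh(x-F(s)).\end{aligned}\tag{6.5}$$
Set $x=F(s)$ and let $c\downarrow s$ in $\mathcal R$. By (6.3) and Lemma 6.3,
$$G(c)-G(s)=\frac{\rho(s)}{\kappa(s)}\big(c-s+F(s)-F(c)\big)(1+o(1)).\tag{6.6}$$
As $m$ is locally bounded, (6.3) also shows that $(F(s)-F(c))/(c-s)$ stays bounded away from zero. Since $G(c)-G(s)<c-s$, we obtain $\rho(s)/\kappa(s)<1$.

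We have $\bar G=G$ on $\mathcal R$, so by (6.6) the upper right Dini derivative of $\bar G$ is at least $\rho/\kappa>0$ there. At any other point of $(0,\bar c)$, the maximum defining $\bar G$ is constant on a right neighbourhood, and this derivative equals $1$. The continuous function $\bar G$ is therefore nondecreasing. Hence $G$ is nondecreasing on $\mathcal R$ and bounded there by $G(\bar c)$. It follows that $\kappa$ is bounded on $\mathcal R$.

Now differentiate (6.5) in $x$ at $x=F(s)$. The left-hand side is nonpositive, and the right-hand side is at least $\rho(c)-\rho(s)$. So $\rho$ is nonincreasing on $\mathcal R$. If $\mathcal R$ is nonempty, Lemma 6.3 gives $\rho\ge\rho(\sup\mathcal R)>0$ on $\mathcal R$.

Thus $\rho/\kappa$ on $\mathcal R$, and the Dini derivative of $\bar G$ on all of $(0,\bar c)$, are bounded below by some $\theta\in(0,1)$. The inequality for $\bar G$ follows. □

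*Completion of the proof of Theorem 1.2.* By Proposition 6.4 and (2.3), $\Psi$ is Lipschitz with constant $1-\theta$. Lemma 2.2 gives (i) ⇒ (ii). The implication (iii) ⇒ (i) is trivial. □

*Proof of Corollary 1.3.* Within $(0,\bar c)$, the closure of the range of $\Phi$ is the support of the measure $d\Psi$. This measure is absolutely continuous, which proves necessity. For sufficiency, apply Theorem 1.2 to the schedule whose inverse is $\Psi(y)=\frac12\int_0^y1_K(\bar c-r)\,dr$. □

## 7 The range $\lambda\in(\lambda^\dagger,\alpha\delta)$

For quadratic costs with $\lambda<\alpha\delta$, the stopping set without fuel is $[-f_0,f_0]$, where
$$f_0=\frac1{\sqrt{2\alpha}}\Big(\sqrt{\tfrac{\alpha\delta+\lambda}{\alpha\delta-\lambda}}-1\Big).$$
The range of [9] is the one in which $f_0>\alpha/(2\lambda)$. We use the following known solution, on which none of the earlier sections depends.

**Theorem 7.1** ([9]; [10, Sections 4 and 6]). *Let $\lambda\in(\lambda^\dagger,\alpha\delta)$. The quadratic problem has a $C^1$ value function $Q^\circ$ and is of threshold type on every interval $(0,\bar c]$, with boundaries $F^\circ<\frac1{2\delta}$ and $G^\circ$. There is $c_*>0$ such that $G^\circ(c)-c$ increases from $\frac1{2\delta}$ on $(0,c_*]$ and is smaller than $G^\circ(c_*)-c_*$ for $c>c_*$.*

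The one-shot solution of [9] thus persists up to the level $c_*$. We can prescribe what happens just above $c_*$ by changing the terminal cost only inside the stopping region at that level.

**Theorem 7.2.** *Let $\lambda\in(\lambda^\dagger,\alpha\delta)$. There is $\varepsilon>0$ such that the following holds for each $\eta>0$ and all sufficiently small $\bar c>0$. For every $\varepsilon$-steep $\Phi:[0,\infty)\to[0,\bar c]$ there is a strongly convex $g$ with*
$$\|g-\delta x^2\|_{C^1}<\eta,\qquad g(x)=\delta x^2\ \text{ for }|x|\ge F^\circ(c_*),$$
*such that $(\alpha,\lambda x^2,g)$ is a convex problem of threshold type on $(0,c_*+\bar c]$. Its boundaries on $(0,c_*]$ are $F^\circ$ and $G^\circ$, and its schedule is $\Phi+c_*1_{\{\Phi=\bar c\}}$.*

*Proof.* Apply Section 6 to the quadratic problem on $(0,c_*+1]$. Then $c_*\in\mathcal R$. By Lemmas 6.1–6.3,
$$V=Q^\circ(\cdot,c_*),\qquad F_0=F^\circ(c_*),\qquad G_0=G^\circ(c_*)$$
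form a seed. Here $m_0(F_0)>0$ because $F_0<\frac1{2\delta}<f_0$, and $m_0$ is nonnegative and strictly decreasing on $[0,f_0]$.

Proposition 6.4 gives $\rho_0/\kappa_0<1$. Choose $\varepsilon$ with $\theta_1=\varepsilon/(1+\varepsilon)>\rho_0/\kappa_0$, and let $\theta_2=1$. Define $G$ from $\Phi$ as in the proof of Theorem 1.2. Proposition 4.1 supplies $F$, $U$ and a cost $g$ with the stated properties. Put
$$\hat U(x,c)=\begin{cases}Q^\circ(x,c)+g(x)-\delta x^2,&c\le c_*,\\U(x,c-c_*),&c\ge c_*.\end{cases}$$

The two definitions agree at $c=c_*$. Their one-sided $c$-derivatives there both vanish on $[0,F_0]$, both equal $1-V'$ on $[G_0,\infty)$, and are both annihilated by $\mathcal L$ in between. So they agree too, and $\hat U$ is $C^1$.

For $c\le c_*$ we have $\hat U=g$ on $|x|\le F_0$ and $\hat U=Q^\circ$ elsewhere. Lemma 6.1 and Proposition 4.1 therefore show that $\hat U$ satisfies the hypotheses of Lemma 5.1. Hence $Q\ge\hat U$.

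Consider the threshold policy with boundaries $F^\circ,G^\circ$ below $c_*$ and $F(\cdot-c_*),G(\cdot-c_*)$ above it. From $c\le c_*$ and $0\le x<F_0$ it stops at once, at cost $\hat U$. From $c\le c_*$ and $x\ge F_0$ it is the optimal policy of the quadratic problem. It then stops only at positions $x\ge F_0$, where $g=\delta x^2$, so it again costs $\hat U$. By (5.1) it costs $\hat U$ from $c>c_*$ as well.

Thus $Q=\hat U$ and the problem is of threshold type. Since $b$ is maximal at $c_*$, all remaining fuel is spent when that level is reached, which gives the stated schedule. □

## Appendix A. Derivation of (4.7)

Fix $c$ and regard (4.6) as a function of $z$. The derivative of $z\mapsto p(z+s,s)1_{\{z<b(s)\}}$ jumps by $\mu(s)$ at $z=b(s)$. Also $\mathcal Lp=h$ and $f(z+c)-f(z)-\frac c2=\int_0^ch(z+s)\,ds$. Hence
$$\mathcal L\bar T+f=R_0(z)+\int_0^ch(z+s)1_{\{b(s)\le z\}}\,ds-\tfrac12\nu,\tag{A.1}$$
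where $\nu$ is the image under $b$ of the measure $\mu(s)\,ds$ on $[0,c]$. By (4.1) and the area formula, $\frac12\nu$ has density
$$\sum_{s\in(0,c):\ b(s)=z,\ b'(s)>0}\ \int_{\ell(z,s)}^sh(z+r)\,dr.\tag{A.2}$$

Since $b$ is Lipschitz, for almost every $z$ the level set $\{b=z\}$ is finite, avoids $0$ and $c$, and consists of points at which $b'$ exists and is nonzero. The set $\{s\in[0,c]:b(s)\le z\}$ is then a finite union of intervals. Those not containing $c$ are exactly the intervals $[\ell(z,s),s]$ in (A.2), so their contributions to (A.1) cancel. What remains is the integral over $[\ell(z,c),c]$, which gives (4.7). □
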